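# Private Rendezvous in the Convex Hull: The Optimal Failure Exponent and a One-Bit Threshold for Planar Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that arrange a meeting over a public channel disclose information about where they started. Liu, Kawano and Cao protect the initial positions by random scheduling and Gaussian noise, and measure privacy by $(\varepsilon,\delta)$ pointwise maximal leakage. Their mechanism has $\delta\ge e^{-\varepsilon}$ for every number $N$ of robots, and it does not confine the meeting point to the convex hull of the initial positions. This paper asks how small $\delta$ can be for any protocol whose meeting point lies in that hull almost surely. For independent positions with a common Gaussian prior in the plane, the optimal $\delta$ is exactly $1/N$ when $\varepsilon\le\log 2$, and is $e^{-\varepsilon N+o(N)}$ for each fixed $\varepsilon>\log 2$. The exponent is attained by a random schedule whose transmission probabilities depend on position. For an arbitrary common prior density in any dimension, the threshold is determined by Tukey depth, and a one-robot optimization problem gives the exponent for all but countably many $\varepsilon$.

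**Keywords:** Privacy, Robot rendezvous, Random scheduling, Pointwise maximal leakage, Convex hull, Lower bounds

## 1. Introduction

A team of robots can agree on a nearby meeting place only by exchanging information about their locations. When the channel is monitored, the same messages inform an eavesdropper, who may already hold a statistical model of where each robot starts. Liu, Kawano and Cao (2025a) study this situation for planar robots with Gaussian priors. They show that a noisy consensus law with random transmissions achieves rendezvous, while each robot's pointwise maximal leakage (PML) exceeds $\varepsilon$ with probability at most $\delta$.

To ask how far this guarantee can be improved, one must require something of the meeting point. Otherwise the robots could drive to a fixed landmark in silence. We use the standard requirement of distributed agreement, called *validity*: the meeting point must lie in the convex hull of the initial positions (Mendes et al., 2015). A valid rendezvous takes place in every convex region that contained the team at the start. Ordinary consensus is valid, but the noise added for privacy destroys this property. How much privacy is compatible with validity, and can random scheduling deliver it?

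### 1.1 Literature Review

PML was introduced by Saeidian et al. (2023). Optimal mechanisms on finite alphabets were studied by Grosse et al. (2023), and Gaussian mechanisms by Liu, Kawano and Cao (2025b). The $(\varepsilon,\delta)$ version is not closed under post-processing (see Saeidian et al., 2026), so our lower bounds work with the whole communication history.

For consensus, Nozari et al. (2017) show that differential privacy excludes convergence to the exact average. Yu et al. (2026) give information-theoretic leakage bounds for nonlinear aggregates such as the maximum and the median.

The closest task is the private interior point problem of Bun et al. (2015), extended to convex hulls by Beimel et al. (2019) and Kaplan et al. (2020) using Tukey depth. There a trusted curator holds all the points, the domain must be finite, and the output may miss the hull with small probability. Here there is no curator, the domain is continuous, and validity holds almost surely. We know of no earlier bounds for this problem under PML.

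Several of our tools are borrowed.

- The product form of the posterior is the rectangle property of communication protocols (Kushilevitz and Nisan, 1997).
- Testing martingales that move one coordinate at a time against separately convex functions follows Aumann and Hart (1986).
- Finite families approximating all half-spaces come from bracketing (van der Vaart and Wellner, 1996). Braverman et al. (2019) use such families in communication protocols.
- State-dependent random transmission appears in Han et al. (2015).

### 1.2 Contribution

Throughout, the initial positions are independent and have densities, all messages are public, and the robots share no secret key.

1. We prove a lower bound on $\delta$ for every valid protocol, with no restriction on noise, memory, interaction or running time. It rules out $\delta=0$ whenever the priors have a common overlap.
2. For planar Gaussian priors and budgets $\varepsilon_i>\log2$, with parameters in a fixed compact set, we construct a valid protocol with $\delta=\exp(-\sum_i\varepsilon_i+o(N))$. This matches the lower bound in the exponent. The mechanism of Liu, Kawano and Cao (2025a) has $\delta_i\ge e^{-\varepsilon_i}$ for every $N$.
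3. For a common planar Gaussian prior and $\varepsilon\le\log2$, the optimal $\delta$ is exactly $1/N$. No protocol then improves on exposing one robot chosen at random.
4. For any common prior density on $\mathbb R^d$, we locate the corresponding threshold and determine the optimal exponent for all but countably many $\varepsilon$.

### 1.3 Organization

Section 2 defines valid rendezvous, position-dependent schedules and PML. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

### 1.4 Notation

Logarithms are natural, $y_+=\max\{y,0\}$, and $\mathbf 1_A$ is the indicator of $A$. The standard normal distribution function is $\Phi$. For measures, $\pi\le KP$ means $\pi(A)\le KP(A)$ for all Borel sets $A$. A *cover* is a finite family of open half-spaces whose union is $\mathbb R^d$. For privacy budgets $\varepsilon_i$ and $\varepsilon$, we write $\tau_i=e^{-\varepsilon_i}$ and $\tau=e^{-\varepsilon}$.

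## 2. Problem Formulation

### 2.1 Valid Robot Rendezvous

Consider $N\ge2$ robots in $\mathbb R^d$ with dynamics
$$x_i(k+1)=x_i(k)+u_i(k).$$
The initial positions $X_i=x_i(0)$ are independent, with public laws $P_i$ and densities $f_i$. The setting of Liu, Kawano and Cao (2025a) is $d=2$ and $P_i=\mathcal N(\mu_i,r_iI_2)$.

Robot $i$ has a private random seed $\omega_i$, and there is a public seed $\omega_0$. The seeds are independent of one another and of the positions. At time $k$, robot $i$ produces an output $y_i(k)$ in a standard Borel space that includes a symbol for silence. The eavesdropper knows the protocol and observes
$$\mathcal I(t)=\big(\omega_0,\ y_j(k):\ 1\le j\le N,\ 0\le k\le t\big).$$

A *protocol* specifies $y_i(k)$ as a measurable function of $(X_i,\omega_i,\mathcal I(k-1))$, and $u_i(k)$ as a measurable function of $(X_i,\omega_i,\mathcal I(k))$. Protocols restricted to a communication graph are special cases.

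**Definition 2.1.** A protocol *achieves rendezvous* if almost surely all $x_i(k)$ converge to a common point $z$. It is *valid* if, in addition, $z\in\operatorname{conv}\{X_1,\dots,X_N\}$ almost surely.

### 2.2 Position-Dependent Random Scheduling

A point lies in the convex hull exactly when every open half-space containing it contains a robot. The useful messages therefore have the form "I am in the half-space $W$". Let $q_W(x)$ be the probability that a robot at $x$ sends this message.

**Definition 2.2.** Given a prior $P$, a cover $\mathcal W$ and $\tau\in(0,1]$, a *$\tau$-schedule* is a family of Borel functions $q_W:\mathbb R^d\to[0,1]$, $W\in\mathcal W$, such that
$$q_W=0\text{ outside }W,\qquad \sum_{W}q_W\le1,\qquad \tau\sup q_W\le\int q_W\,dP. \tag{1}$$
Its *rate* is $\sum_W\int q_W\,dP$. Let $v_\tau(\mathcal W)$ be the supremum of the rates, and set
$$\kappa(\tau)=\sup_{\text{covers }\mathcal W}\big(1-v_\tau(\mathcal W)\big). \tag{2}$$

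By Bayes' rule, the last condition in (1) says that a message multiplies the prior density by at most $1/\tau$. Thus $\kappa(\tau)$ is the probability of silence that the worst cover forces on a single robot. It is nondecreasing in $\tau$.

### 2.3 Pointwise Maximal Leakage

We use the privacy criterion of Liu, Kawano and Cao (2025a,b).

**Definition 2.3.** The leakage of robot $i$ at time $t$ is
$$\ell_i(t)=\log\operatorname*{ess\,sup}_{x}\frac{f_i(x\mid\mathcal I(t))}{f_i(x)},$$
with $\ell_i(t)=\infty$ if the posterior is not absolutely continuous with respect to $P_i$. A protocol is *$(\varepsilon_i,\delta_i)$-PML private* if $\mathbb P[\ell_i(t)>\varepsilon_i]\le\delta_i$ for all $i$ and $t$. Here $\varepsilon_i\ge0$, and the probability is over positions and seeds.

When all robots have the same prior, let $\delta_N^*(\varepsilon)$ be the infimum of those $\delta$ for which a valid $(\varepsilon,\delta)$-PML private protocol exists. A uniformly chosen robot can publish its position and have the others join it, so
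$$\delta_N^*(\varepsilon)\le1/N. \tag{3}$$

**Problem 2.4.** When can (3) be improved? How fast can $\delta$ decrease with $N$, and which schedule attains that rate?

## 3. Main Results

We first bound the privacy of every valid protocol. We then construct a protocol that attains the exponent of this bound for planar Gaussian priors, and finally treat general common priors.

### 3.1 Privacy Analysis

**Theorem 3.1.** Let $c=\int\min_if_i(x)\,dx$. Every valid $(\varepsilon_i,\delta_i)$-PML private protocol satisfies
$$\sum_{i=1}^Ne^{-\varepsilon_i}\delta_i\ \ge\ \frac{c}{eN}\exp\Big(-\sum_{i=1}^N\varepsilon_i\Big). \tag{4}$$

*Proof.* See Appendix A. ∎

**Remark 3.2.** Consider the mechanism of Liu, Kawano and Cao (2025a) under the conditions of their privacy theorem. Their Appendix A shows that, given a schedule in which robot $i$ has transmitted, $\ell_i(t)=\log(1+S_i(t))+\xi/2$. Here $\xi\sim\chi^2_2$, and the accumulated signal-to-noise ratio $S_i(t)\ge0$ is bounded in $t$. Since $\mathbb P[\xi/2>\varepsilon_i]=e^{-\varepsilon_i}$ and every robot eventually transmits, $\delta_i\ge e^{-\varepsilon_i}$ for all transmission rates and all $N$.

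The mechanism is also not valid. Its limiting posteriors are nondegenerate Gaussians, so validity and Lemma A.1(iii) would place $z$ in each of two disjoint half-planes.

### 3.2 Rendezvous Analysis

For $s>0$, an *$s$-dictionary* is a finite family $\mathcal A$ of Borel sets with the following property. Every open half-space $W$ contains a member $A(W)\in\mathcal A$ such that $P_i(W\setminus A(W))\le s$ for all $i$.

The robots maintain a public list $\mathcal L\subseteq\mathcal A$ of sets known to contain a robot. An open half-space is *unconfirmed* if it contains no member of $\mathcal L$. Let $U(\mathcal L)$ be the union of the unconfirmed half-spaces.

> **Algorithm 1. Valid rendezvous via position-dependent random scheduling**
>
> **Require:** An $s$-dictionary $\mathcal A$, and numbers $\kappa_i\in[\tau_i+s,1]$ such that every cover has a $(\tau_i+s)$-schedule for $P_i$ of rate at least $1-\kappa_i$.
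>
> 1. Set $\mathcal L=\emptyset$.
> 2. For $i=1,\dots,N$, as long as $U(\mathcal L)=\mathbb R^d$:
>    - Take a cover $\mathcal W$ of unconfirmed half-spaces and a $(\tau_i+s)$-schedule $(q_W)$ for $P_i$ of rate exactly $1-\kappa_i$.
>    - Robot $i$ selects $W\in\mathcal W$ with probability $q_W(X_i)\mathbf 1_{A(W)}(X_i)$ and announces $A(W)$, which is added to $\mathcal L$. With the remaining probability it stays silent.
> 3. If $U(\mathcal L)\ne\mathbb R^d$, take $z\notin U(\mathcal L)$. Otherwise a robot chosen uniformly by the public seed announces its position, which becomes $z$.
> 4. All robots move to $z$.

The cover, the schedule and the point outside $U(\mathcal L)$ are fixed in advance for each of the finitely many pairs $(i,\mathcal L)$. On a connected graph, each turn is followed by $N-1$ steps in which any announcement is relayed. Relays are functions of the public history and add no leakage.

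**Theorem 3.3.** Let $M=|\mathcal A|$ and $\tau_{\min}=\min_i\tau_i$. From every initial configuration, Algorithm 1 brings the robots to a point of the convex hull in finite time. At most $M+1$ robots originate an announcement. The algorithm is $(\varepsilon_i,\delta)$-PML private with
$$\delta\le\frac1N\Big(\frac{N+1}{\tau_{\min}}\Big)^{M}\prod_{i=1}^N\Big(\kappa_i+\frac{s}{\tau_i}\Big). \tag{5}$$

*Proof.* See Appendix B. ∎

To match (4), we need $\kappa_i$ close to $\tau_i$. The difficulty is that half-planes overlap, so different messages compete for the same positions. The next lemma is the geometric core of the paper.

**Lemma 3.4.** Let $P$ be a nondegenerate Gaussian law on $\mathbb R^2$ and let $0<\tau<1/2$. Every cover has a $\tau$-schedule of rate at least $1-\tau$.

*Proof.* See Appendix C. ∎

**Corollary 3.5.** Let $P_i=\mathcal N(\mu_i,r_iI_2)$, and let all triples $(\mu_i,r_i,\varepsilon_i)$ lie in a fixed compact subset of $\mathbb R^2\times(0,\infty)\times(\log2,\infty)$. There are constants $C$ and $N_0$, depending only on this set, such that the following hold for $N\ge N_0$.

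(i) With suitable inputs, Algorithm 1 uses at most $CN^{2/3}$ announcements and is $(\varepsilon_i,\delta)$-PML private with
$$\delta\le\exp\Big(-\sum_{i}\varepsilon_i+CN^{2/3}(\log N)^{1/3}\Big).$$

(ii) Every valid $(\varepsilon_i,\delta_i)$-PML private protocol has $\max_i\delta_i\ge(CN^2)^{-1}\exp(-\sum_i\varepsilon_i)$.

*Proof.* See Appendix C. ∎

### 3.3 Threshold and Exponent for a Common Prior

The largest half-space depth (Tukey, 1975) of a prior $P$ is
$$D=\sup_{y\in\mathbb R^d}\ \inf\{P(W):W\text{ an open half-space containing }y\}.$$

**Theorem 3.6.** Let all robots have the same prior $P$, with a density on $\mathbb R^d$. Let $\varepsilon>0$ and $\tau=e^{-\varepsilon}$.

(i) We have $\kappa(\tau)\ge\tau$, and
$$\delta_N^*(\varepsilon)\ge\frac{\kappa(\tau)^N}{N}\ \text{ for all }N\ge2,\qquad \limsup_{N\to\infty}\delta_N^*(\varepsilon)^{1/N}\le\lim_{s\downarrow0}\kappa(\tau+s).$$
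Hence $\delta_N^*(\varepsilon)^{1/N}\to\kappa(e^{-\varepsilon})$ for all but countably many $\varepsilon$.

(ii) If $\tau>D$, then $\delta_N^*(\varepsilon)=1/N$ for all $N\ge2$. If $\tau<D$, then $\limsup_N\delta_N^*(\varepsilon)^{1/N}\le1-D$.

*Proof.* See Appendix D. ∎

For planar Gaussian priors there are no exceptional values of $\varepsilon$, and the threshold case is settled too.

**Corollary 3.7.** Let all robots have the prior $\mathcal N(\mu,rI_2)$. If $0\le\varepsilon\le\log2$, then $\delta_N^*(\varepsilon)=1/N$ for all $N\ge2$. For each fixed $\varepsilon>\log2$,
$$\frac{e^{-\varepsilon N}}{N}\le\delta_N^*(\varepsilon)\le\exp\Big(-\varepsilon N+O\big(N^{2/3}(\log N)^{1/3}\big)\Big).$$

*Proof.* See Appendix D. ∎

**Remark 3.8.** An exponential lower bound remains if validity may fail. Suppose that, under a common prior $P$, an $(\varepsilon,\delta)$-PML private protocol achieves rendezvous and misses the hull with probability $\eta$. Then
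$$\eta+N\delta\ge(e^{-\varepsilon}/2)^N.$$
To see this, take a half-space $H$ with $P(H)=\tau/2$ and use the notation of Lemma A.1. Outside $\bigcup_iB_i$ we have $\pi_i(H)\le\frac12\le\pi_i(H^c)$ for all $i$. Since $z$ misses $H$ or $H^c$, the conditional probability of missing the hull is then at least $\prod_i\pi_i(H)$. This product is at most 1 and has mean $(\tau/2)^N$, which gives the bound.

## 4. Numerical Examples

The following values are computed from closed formulas.

**Gaussian prior.** Liu, Kawano and Cao (2025a) take the prior $\mathcal N(0,3I_2)$ with $N=5$ and $(\varepsilon,\delta)=(5,0.015)$. By Remark 3.2, their mechanism has $\delta\ge e^{-5}\approx6.7\times10^{-3}$ at any team size. For $N=5$, Theorem 3.1 gives $\delta_5^*(5)\ge e^{-21}/25\approx3.0\times10^{-11}$. Our upper bound is asymptotic and says nothing at this size.

For moderate $N$, a simple rule already passes the floor $e^{-5}$. Divide the plane into 148 equal sectors around the origin, and let every robot announce its sector. This leaks $\log148<5$. The origin lies in the hull unless the announcements fit within 75 consecutive sectors, in which case a random robot publishes its position. Thus
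$$\delta\le\frac{148}{N}\Big(\frac{75}{148}\Big)^N,$$
which is below $10^{-5}$ for $N=20$. This rule has exponent about $0.68$, whereas the optimal exponent is $5$.

**Uniform prior on a triangle.** Lemma 3.4 does not extend to all log-concave priors, even above the threshold. Here $D\ge4/9$, because every half-plane containing the centroid has mass at least $4/9$ (Grünbaum, 1960).

Let $\lambda_1,\lambda_2,\lambda_3$ be barycentric coordinates and let $9/25<\tau<4/9$. For $1/2<b<\sqrt\tau$ and $2(1-b)<b'<1$, the half-planes
$$\{\lambda_1>1-b\},\qquad\{\lambda_2>1-b\},\qquad\{\lambda_3>1-b'\}$$
form a cover. The first two have mass $b^2<\tau$, so (1) forbids their use. The third has mass $b'^2$. Hence
$$\kappa(\tau)\ge1-4(1-\sqrt\tau)^2>\tau.$$
By Theorem 3.6, $\delta^*_N(\varepsilon)$ decays exponentially, but with an exponent strictly smaller than $\varepsilon$.

## 5. Conclusion

For independent robots with a common planar Gaussian prior, valid rendezvous has a threshold at one bit of leakage. Up to one bit, the optimal failure probability is $1/N$. Above it, position-dependent random scheduling attains the optimal exponent $\varepsilon$.

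Unlike linear consensus, Algorithm 1 uses relaying and a precomputed dictionary, and it does not aim at the average position. We have not determined the $o(N)$ term, or whether Lemma 3.4 holds for Gaussian priors in dimension three and higher.

## Appendix A. Proof of Theorem 3.1

List the outputs in the order $y_1(0),\dots,y_N(0),y_1(1),\dots$. Let $\mathcal F_n$ be generated by $\omega_0$ and the first $n$ outputs, and let $\mathcal F_\infty$ be generated by all the $\mathcal F_n$. Let $\pi_{i,n}$ be the conditional law of $X_i$ given $\mathcal F_n$, and write $\pi_i=\pi_{i,\infty}$. Let $B_i$ be the event that $\pi_i\le e^{\varepsilon_i}P_i$ fails.

**Lemma A.1.** Suppose that a protocol achieves rendezvous.

(i) For $n\le\infty$, the pairs $(X_i,\omega_i)$ are conditionally independent given $\mathcal F_n$. For $1\le n<\infty$, we have $\pi_{i,n}=\pi_{i,n-1}$ unless the $n$th output belongs to robot $i$.

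(ii) The point $z$ is almost surely equal to an $\mathcal F_\infty$-measurable variable.

(iii) If the protocol is valid and $Q$ is a convex Borel set, then $\prod_i\pi_i(Q)=0$ almost surely on $\{z\notin Q\}$.

(iv) If the protocol is $(\varepsilon_i,\delta_i)$-PML private, then $\mathbb P(B_i)\le\delta_i$.

*Proof.* (i) Independence holds for $n=0$. Given $\mathcal F_{n-1}$, the $n$th output is a function of a single pair. Conditioning a product law on a function of one coordinate changes only that factor. This proves the claim for finite $n$, and martingale convergence gives it for $n=\infty$.

(ii) Given $\mathcal F_\infty$, the point $z=\lim x_1(k)$ is a function of $(X_1,\omega_1)$, and $z=\lim x_2(k)$ is a function of $(X_2,\omega_2)$. By (i), $z$ is conditionally independent of itself, so it is conditionally constant.

(iii) Validity, (i) and (ii) give
$$0=\mathbb P[z\notin Q,\ X_1,\dots,X_N\in Q\mid\mathcal F_\infty]=\mathbf 1_{\{z\notin Q\}}\prod_i\pi_i(Q).$$

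(iv) Almost surely, $\pi_{i,n}(A)\to\pi_i(A)$ for every $A$ in a countable algebra generating the Borel sets. If $\ell_i(t)\le\varepsilon_i$ for infinitely many $t$, then $\pi_i(A)\le e^{\varepsilon_i}P_i(A)$ on this algebra. The monotone class theorem extends the inequality to all Borel sets. Thus $\mathbf 1_{B_i}\le\liminf_t\mathbf 1_{\{\ell_i(t)>\varepsilon_i\}}$ almost surely, and Fatou's lemma applies. ∎

**Proof of Theorem 3.1.** Assume $c>0$, and let $\nu$ be the measure with density $\min_if_i$. Partition $\mathbb R^d$ by parallel hyperplanes into $m$ convex sets $Q$, each with $\nu(Q)=c/m$. Put $K_i=e^{\varepsilon_i}$ and $L_i=K_iN/(N-1)$.

Fix one such $Q$ and define $Y_i(n)=\pi_{i,n}(Q)/P_i(Q)$. Each $Y_i$ is a bounded martingale starting at 1. By Lemma A.1(i), so is $\prod_iY_i$, and at most one factor changes at each step.

Let $T$ be the first $n$ at which $Y_i(n)>L_i$ for some $i$. If $T<\infty$, exactly one factor exceeds its bound at time $T$. If $T=\infty$, the limiting product is at most $\prod_jL_j$, and by Lemma A.1(iii) it vanishes unless $z\in Q$. Optional stopping gives
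$$1\le\mathbb P[z\in Q]\prod_jL_j+\sum_i\Big(\prod_{j\ne i}L_j\Big)\,\mathbb E\big[Y_i(T)\mathbf 1_{\{Y_i(T)>L_i\}}\big].$$

If $y>L_i$, then $y\le N(y-K_i)$. By Jensen's inequality, the last expectation is therefore at most $N\,\mathbb E(Y_i(\infty)-K_i)_+$. Also $\prod_{j\ne i}L_j\le e\prod_{j\ne i}K_j$.

Multiply by $\nu(Q)$ and sum over $Q$. Since $\nu\le P_i$,
$$\sum_Q\nu(Q)\Big(\frac{\pi_i(Q)}{P_i(Q)}-K_i\Big)_+\le\sum_Q\big(\pi_i(Q)-K_iP_i(Q)\big)_+\le\mathbf 1_{B_i}.$$
With Lemma A.1(iv), this yields
$$c\le\frac cm\prod_jL_j+eN\sum_i\delta_i\prod_{j\ne i}K_j.$$
Letting $m\to\infty$ and dividing by $eN\prod_jK_j$ proves (4). ∎

## Appendix B. Proof of Theorem 3.3

**The algorithm is well defined.** Suppose $U(\mathcal L)=\mathbb R^d$. The list consists of finitely many nonempty sets, so for large $h$ the $2d$ coordinate half-spaces $\{\pm x^{(j)}>h\}$ are unconfirmed. The remaining cube is compact, so finitely many unconfirmed half-spaces cover it. This gives the cover $\mathcal W$. Multiplying a schedule by a constant in $[0,1]$ preserves (1), so its rate can be made exactly $1-\kappa_i$.

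**Validity.** A robot's own position lies in the hull. Suppose instead that $z\notin U(\mathcal L)$. If $z$ were outside the hull, some open half-space would contain $z$ and no robot. Every member of $\mathcal L$ contains a robot, so that half-space would be unconfirmed. This contradicts $z\notin U(\mathcal L)$.

**Number of announcements.** If $W$ is unconfirmed, then $A(W)\notin\mathcal L$. Each announcement in step 2 thus adds a new member of $\mathcal A$, and there are at most $M$ of them.

**Leakage in step 2.** Condition on the history before robot $i$'s turn. The law of $X_i$ is still $P_i$. Write $\tilde q_W=q_W\mathbf 1_{A(W)}$ and $a_W=\sup q_W$. Since $(\tau_i+s)a_W\le\int q_W\,dP_i$,
$$\int\tilde q_W\,dP_i\ \ge\ \int q_W\,dP_i-sa_W\ \ge\ \frac{\tau_i}{\tau_i+s}\int q_W\,dP_i\ \ge\ \tau_ia_W. \tag{6}$$
An announcement therefore multiplies the density of $X_i$ by at most $1/\tau_i$. If several $W$ give the same announcement, the posterior is a mixture and obeys the same bound.

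Summing (6) over $W$ and using $\tilde q_W\le q_W$, the conditional probability $\sigma_i$ of silence satisfies
$$\tau_i\le\kappa_i\le\sigma_i\le\kappa_i+s/\tau_i. \tag{7}$$
Silence multiplies the density by at most $1/\sigma_i\le1/\tau_i$. Other robots' outputs do not change the posterior of $X_i$, by Lemma A.1(i). Hence $\ell_i(t)\le\varepsilon_i$ for all $t$, unless robot $i$ publishes its position in step 3.

**Probability of publication.** Publication occurs only if all $N$ robots have had a turn, and then the set $S$ of robots that announced has at most $M$ elements. For a given $S$, successive conditioning and (7) bound the probability of this event by
$$\prod_{i\notin S}(\kappa_i+s/\tau_i)\le\tau_{\min}^{-M}\prod_{i=1}^N(\kappa_i+s/\tau_i).$$
There are at most $(N+1)^M$ such sets. Each robot is chosen with probability $1/N$, independently of step 2. This proves (5). ∎

## Appendix C. Proofs of Lemma 3.4 and Corollary 3.5

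**Proof of Lemma 3.4.** After an affine change of coordinates, $P=\mathcal N(0,I_2)$. Define $R>0$ by $\Phi(R)=1-\tau$, and let $F$ be the closed disk of radius $R$ about the origin. We use two facts.

- (a) An open half-plane that meets $F$ has mass greater than $\tau$.
- (b) A closed convex set disjoint from $F$ has mass at most $\tau$, since a line separates it from $F$.

Helly's theorem, applied to the complements, gives three members $W_1,W_2,W_3$ of the cover whose union is the plane. If the cover has only two members, put $W_3=\emptyset$. Order them so that their masses satisfy $m_1\ge m_2\ge m_3$. One of them contains the origin, so $m_1>1/2$.

If $m_1\ge1-\tau$, the single function $\mathbf 1_{W_1}$ is the required schedule. Assume otherwise, and put
$$\Delta=1-\tau-m_1\in(0,\tfrac12-\tau),\qquad b_j=P(W_j\setminus W_1)\quad(j=2,3).$$
By (b), $W_1$ does not contain $F$. Hence $m_2>\tau$ by (a).

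*Step 1: a schedule on two half-planes.* We show that it suffices to find $j\in\{2,3\}$ with
$$m_j\ge\tau,\qquad b_j\ge\Delta,\qquad b_j\ge\frac{\tau\Delta}{1-2\tau}. \tag{8}$$
If $b_j\ge\tau$, the indicators of $W_1$ and $W_j\setminus W_1$ form a schedule of rate $m_1+b_j\ge1-\tau$.

If $b_j<\tau$, let $O=W_1\cap W_j$, so that $P(O)\ge\tau-b_j>0$. Define
$$a=\min\Big\{1,\frac{m_1-\tau}{\tau-b_j}\Big\},\qquad q_{W_j}=a\Big(\mathbf 1_{W_j\setminus W_1}+\frac{\tau-b_j}{P(O)}\mathbf 1_O\Big),\qquad q_{W_1}=(1-q_{W_j})\mathbf 1_{W_1}.$$
Then $\sup q_{W_j}\le a$ and $\int q_{W_j}\,dP=a\tau$, while $\int q_{W_1}\,dP=m_1-a(\tau-b_j)\ge\tau$. Thus (1) holds, and the rate is $m_1+ab_j$.

It remains to check that $ab_j\ge\Delta$. For $a=1$ this is the second condition in (8). For $a<1$ it is equivalent to $b_j(m_1-\tau+\Delta)\ge\tau\Delta$. Since $m_1-\tau+\Delta=1-2\tau$, this is the third condition.

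*Step 2: the case $m_3\ge\tau$.* The three sets cover the plane, so $b_2+b_3\ge1-m_1=\tau+\Delta$. The larger of $b_2,b_3$ exceeds $\tau/2$, which exceeds $\tau\Delta/(1-2\tau)$. If it is also at least $\Delta$, then (8) holds.

Otherwise $b_2,b_3<\Delta$. Then $b_2\ge\tau+\Delta-b_3>\tau$, and
$$P\big(W_3\setminus(W_1\cup W_2)\big)=\tau+\Delta-b_2>\tau.$$
The indicators of $W_1$, $W_2\setminus W_1$ and $W_3\setminus(W_1\cup W_2)$ form a schedule of rate 1.

*Step 3: the case $m_3<\tau$.* By (a), $F\subseteq W_1\cup W_2$. By (b), $m_1+b_2\ge1-\tau$, that is, $b_2\ge\Delta$. We obtain the third condition in (8) by finding a wedge inside $W_2\setminus W_1$.

Write $w_\theta=(\cos\theta,\sin\theta)$. After a rotation and a reflection,
$$W_1=\{x:\langle w_0,x\rangle<R\cos\beta\},\qquad W_2=\{x:\langle w_\theta,x\rangle<\rho\},$$
with $0<\beta<\pi/2$ and $0\le\theta\le\pi$. Since $m_2\le m_1$, we have $\rho\le R\cos\beta$.

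The points $Rw_0$ and $Rw_\beta$ lie in $F\setminus W_1$, and hence in $W_2$. The first gives $\cos\theta<\cos\beta$, so $\theta>\beta$. The second gives $\cos(\theta-\beta)<\cos\beta$, so $\theta>2\beta$.

For $|\zeta|\le\beta$, the direction $w=w_{\beta-\pi/2+\zeta}$ therefore satisfies $\langle w,w_0\rangle\ge0$ and $\langle w,w_\theta\rangle\le0$. The ray from $Rw_\beta$ in this direction stays in $W_2\setminus W_1$. Integrating over these rays and pairing $\zeta$ with $-\zeta$ gives
$$b_2\ge\frac{e^{-R^2/2}}{2\pi}\int_{-\beta}^{\beta}\int_0^\infty e^{-l^2/2-lR\sin\zeta}\,l\,dl\,d\zeta\ge\frac\beta\pi e^{-R^2/2}\ge(1-\cos\beta)\,\tau.$$
The last step uses $\tau=1-\Phi(R)\le\frac12e^{-R^2/2}$ and $1-\cos\beta\le2\beta/\pi$.

Finally, concavity of $\Phi$ on $[0,\infty)$ gives
$$\Delta=\Phi(R)-\Phi(R\cos\beta)\le(1-\cos\beta)(\tfrac12-\tau).$$
Hence $\tau\Delta/(1-2\tau)\le(1-\cos\beta)\tau/2\le b_2$, and (8) holds with $j=2$. ∎

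**Proof of Corollary 3.5.** By compactness, there are a law $G=\mathcal N(0,\bar rI_2)$ and a constant $\Lambda$, both independent of $N$, such that $P_i\le\Lambda G$ for all $i$.

Divide the unit circle into $n$ closed arcs $J_1,\dots,J_n$ of equal length. Put $h_b=\sqrt{\bar r}\,\Phi^{-1}(b/n)$, so that $h_0=-\infty$ and $h_n=+\infty$. Define
$$A_{ab}=\{x:\langle w,x\rangle>h_b\text{ for all }w\in J_a\},\qquad1\le a,b\le n.$$

Given $W=\{x:\langle w,x\rangle>h\}$ with $|w|=1$, choose $a,b$ with $w\in J_a$ and $h_{b-1}<h\le h_b$. Then $A_{ab}\subseteq W$. Raising $h$ to $h_b$ removes $G$-mass at most $1/n$. The resulting set meets each circle about the origin in an arc, possibly empty or full. Intersecting over $J_a$ shortens this arc by an angle of at most $2\pi/n$, which removes $G$-mass at most $1/n$ more. Thus the $A_{ab}$ form an $s$-dictionary with $s=2\Lambda/n$ and $M\le n^2$.

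Take $n=\lceil(N/\log N)^{1/3}\rceil$. For large $N$, we have $\tau_i+s<1/2$ for all $i$, so Lemma 3.4 allows $\kappa_i=\tau_i+s$. Then $\kappa_i+s/\tau_i\le\tau_i\exp(2s/\tau_{\min}^2)$, and (5) gives
$$\log\delta\le-\sum_i\varepsilon_i+\frac{4\Lambda N}{n\tau_{\min}^2}+n^2\log\frac{N+1}{\tau_{\min}}.$$
Since $\tau_{\min}$ is bounded away from zero, this proves (i). Compactness also bounds $\int\min_if_i$ below, independently of $N$, so Theorem 3.1 gives (ii). ∎

## Appendix D. Proofs of Theorem 3.6 and Corollary 3.7

**Proof of Theorem 3.6.** The proof has five steps.

*Step 1: $\kappa(\tau)\ge\tau$ for every $\tau\in(0,1]$.* For small $\gamma>0$, cover $\mathbb R^d$ by two opposite open half-spaces of masses $\tau-\gamma$ and at most $1-\tau+2\gamma$. By (1), $q_W=0$ whenever $P(W)<\tau$. Every schedule for this cover therefore has rate at most $1-\tau+2\gamma$. Let $\gamma\downarrow0$.

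*Step 2: a dual function.* Fix a cover $\mathcal W$ and a number $v$ with $v_\tau(\mathcal W)<v<1$. For $W\in\mathcal W$, let
$$\mathcal Q_W=\Big\{g\in L^2(P):0\le g\le\mathbf 1_W/\tau,\ \int g\,dP=1\Big\}.$$
Let $\mathcal Q$ be the convex hull of their union. We claim that some $\psi\in L^2(P)$ satisfies
$$\psi\le1,\qquad\int\psi\,dP\ge1-v,\qquad\int\psi g\,dP\le0\ \text{ for all }g\in\mathcal Q. \tag{9}$$

If $\mathcal Q$ is empty, take $\psi=1$. Otherwise $\mathcal Q$ is weakly compact, being the convex hull of finitely many weakly compact convex sets.

The set $\mathcal Q$ is disjoint from the closed convex set $\{g\in L^2(P):g\le1/v\}$. Indeed, suppose that a convex combination $\sum_W\lambda_Wg_W$ with $g_W\in\mathcal Q_W$ were at most $1/v$. The functions $q_W=v\lambda_Wg_W$, set to zero on a null set, would form a $\tau$-schedule of rate $v>v_\tau(\mathcal W)$.

Strict separation now gives $\phi\in L^2(P)$ with
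$$\sup_{g\le1/v}\int\phi g\,dP<\inf_{g\in\mathcal Q}\int\phi g\,dP.$$
The left side is finite, so $\phi\ge0$ and the left side equals $v^{-1}\int\phi\,dP$. Scale $\phi$ so that the right side is 1. Then $\psi=1-\phi$ satisfies (9).

*Step 3: the lower bound.* Take a valid $(\varepsilon,\delta)$-PML private protocol and define
$$Z_n=\prod_{i=1}^N\big(\mathbb E[\psi(X_i)\mid\mathcal F_n]\big)_+\in[0,1].$$
Each factor is a nonnegative submartingale. By Lemma A.1(i), only the factor of the robot producing the $n$th output changes at step $n$. Hence $Z_n$ is a submartingale, and $\mathbb EZ_\infty\ge(1-v)^N$.

The point $z$ lies in some $W\in\mathcal W$. Lemma A.1(iii), applied to the complements of the members of $\mathcal W$, almost surely gives an $i$ with $\pi_i(W)=1$. Outside $\bigcup_jB_j$, the density $d\pi_i/dP$ belongs to $\mathcal Q_W$, so $Z_\infty=0$ by (9). Therefore
$$(1-v)^N\le\mathbb P\Big(\bigcup_jB_j\Big)\le N\delta.$$
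Letting $v\downarrow v_\tau(\mathcal W)$ and optimizing over covers gives $N\delta\ge\kappa(\tau)^N$.

*Step 4: the upper bound.* Fix $0<s\le1-\tau$ and a ball of mass at least $1-s/2$. Since $P$ has a density, there is $\gamma>0$ such that every slab of width $\gamma$ meets the ball in mass at most $s/2$. Partition the ball into finitely many Borel cells of diameter at most $\gamma$.

Let $A(W)$ be the union of the cells contained in $W$. A point of $W\setminus A(W)$ lies outside the ball or within $\gamma$ of the boundary of $W$. The unions of cells thus form an $s$-dictionary whose size does not depend on $N$.

By (2) and Step 1, Algorithm 1 can use $\kappa_i=\min\{1,\kappa(\tau+s)+s\}$. Then (5) gives
$$\limsup_N\delta_N^*(\varepsilon)^{1/N}\le\kappa(\tau+s)+s+s/\tau.$$
Let $s\downarrow0$. A monotone function has at most countably many discontinuities, so (i) follows.

*Step 5: the threshold.* Suppose $\tau>D$. Every point lies in an open half-space of mass less than $\tau$. The outside of a large cube is covered by $2d$ such half-spaces, and the cube by finitely many more. This cover admits only the zero schedule, so $\kappa(\tau)=1$. Part (i) and (3) give $\delta_N^*(\varepsilon)=1/N$.

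Suppose $\tau<\tau'<D'<D$. Some point has depth at least $D'$, so every cover contains a half-space $W$ with $P(W)\ge D'$. The function $\mathbf 1_W$ is a $\tau'$-schedule, and hence $\kappa(\tau')\le1-D'$. Let $D'\uparrow D$ and apply (i). ∎

**Proof of Corollary 3.7.** For $\varepsilon>\log2$, combine Theorem 3.6(i) with Corollary 3.5(i).

Let $\varepsilon\le\log2$, translate so that $\mu=0$, and take a valid $(\varepsilon,\delta)$-PML private protocol. Fix a countable dense set of unit vectors $w$. Apply Lemma A.1(iii) to all the sets $\{x:\langle w,x\rangle\le h\}$ with $h$ rational. Let $h$ increase to $\langle w,z\rangle$. Since there are finitely many robots, almost surely each $w$ has an index $i$ with
$$\pi_i\{x:\langle w,x\rangle\ge\langle w,z\rangle\}=1.$$

Suppose that no $B_i$ occurs, so that $\pi_i\le2P$ for all $i$. Each of these half-planes then has mass at least $1/2$. Thus $\langle w,z\rangle\le0$ for a dense set of $w$, and $z=0$.

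Two distinct directions must share the same index $i$. Then $\pi_i$ is carried by the intersection of two distinct half-planes bounded by lines through the origin. That intersection has mass less than $1/2$, which contradicts $\pi_i\le2P$.

Hence $\mathbb P(\bigcup_iB_i)=1$, and $N\delta\ge1$ by Lemma A.1(iv). Together with (3), this proves $\delta^*_N(\varepsilon)=1/N$. ∎
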